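# ONE DIRECTION PER POTENTIAL: SHARP LIMITS OF MULTI-POTENTIAL ATTENTION READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradients of scalar potentials give attention models a structure that can be analyzed, but they restrict what the models can compute. A recent theorem measures this restriction for one potential and generic keys. We determine it for any number of potentials, each with its own learned output matrix. With $H$ potentials and $k$ freely corrected output directions, the optimal squared error is comparable to the spectral tail of the value residual beyond index $H+k$. Each potential therefore replaces exactly one correction direction, whatever its capacity. We also find the threshold for exact representation and prove matching upper and lower bounds on the cost of well-conditioned output matrices. The results hold for every bias and value bank, and for an open set of keys of full measure. In dimension at least fifteen they hold for all keys in general position. For one potential, we remove the earlier assumption of distinct subset sums in every dimension above two, and we show that it cannot simply be dropped in the plane. The main step is a proof that attention weights, as functions of the key mean, satisfy no nontrivial homogeneous constant-coefficient differential relation of the relevant order.

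## 1 INTRODUCTION

Energy-based attention derives its updates from a scalar function (Hoover et al., 2023; Santos et al., 2025). The resulting dynamics are easier to study, but all output coordinates are tied to the same function. Anonymous (2026) quantified the price of this coupling for a fixed attention map. The relevant quantity is the rank $q$ of the residual left by an affine regression of the observed values on the keys. For generic keys and $q\ge1$, a readout with one convex potential needs $q-1$ additional nonlinear output directions to reach arbitrarily small error.

If enlarging one potential does not help, a designer may add more potentials. The earlier theorem does not say what this gains. A second potential acts on every output, so it cannot be projected away as a correction can. It also destroys the Jacobian symmetry on which the earlier proof rests. A few potentials might conceivably cooperate to reproduce a residual of high rank, and for special keys even one does.

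We prove that there is no such gain under mild conditions on the keys. With $H$ potentials and $k$ correction directions, the error can be made arbitrarily small exactly when $H+k\ge q$. Exact representation needs one more unit, unless $H+k$ already reaches the number of observed outputs. These thresholds follow from two-sided error bounds over the entire readout class.

As an example, take ten observed outputs, a residual of rank five, and no corrections. Four potentials leave a positive error. Five approximate the response arbitrarily well, and the best squared error is of order $\chi^{-2}$ when the output matrices have condition number at most $\chi$. Six reproduce the response exactly with condition number one.

The result also strengthens the one-potential theorem. That theorem assumes general position and, in addition, that all $\binom{n}{d+1}$ sums of $d+1$ of the $n$ keys are distinct. We show that the second assumption is unnecessary when the key dimension $d$ is at least three. When $d\ge15$, general position alone suffices for every number of potentials.

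## 2 RELATED WORK

The closest work is Anonymous (2026). Its Theorems 1 and 2 are the case $H=1$ of our Theorems 1 and 2 under stronger hypotheses, except that it states the matching upper bound in the condition number only for particular targets. We take from that paper the readout model and the value residual. We also reuse four of its devices: projecting away corrections, moving derivatives onto test functions, integrating a scalar response to obtain a potential, and canceling a convexifying quadratic with the affine branch. Its central tool, an expansion of the first derivative over key simplices, is replaced here by an argument that applies to higher derivatives.

Other analyses of attention address different questions. Pendharkar (2026) obtains gradient-flow structure for multi-head dynamics when value maps are tied to score matrices. Usami et al. (2026) count the key–value entries needed to fuse several heads, using limits along query rays. We also pass to limits along rays, but we keep derivatives in mean coordinates.

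Describing the range of a differential operator by compatibility conditions is classical (see Pommaret, 2015) and is used in constrained learning (Jidling et al., 2017; Lange-Hegermann, 2018). Our task is to show that attention violates every nontrivial such condition. Several ideas in that proof have precedents. The scaling limits are related to toric degenerations (Postinghel et al., 2015). Parameterizing a critical locus by linear dependencies resembles the Horn uniformization of Kapranov (1991). The principle that a least vanishing order occurs twice in a linear dependence underlies tropical independence (Jensen & Payne, 2014). The final count follows the method of Plotkin (1960).

## 3 THEORY

### 3.1 MEAN COORDINATES AND THE VALUE RESIDUAL

Let the rows $k_0,\dots,k_{n-1}$ of $K\in\mathbb R^{n\times d}$ affinely span $\mathbb R^d$, and fix a bias $\eta\in\mathbb R^n$. For a query $\theta$, put

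$$p(\theta)=\operatorname{softmax}(K\theta+\eta),\qquad s(\theta)=K^\top p(\theta).$$

We use the standard fact that $s$ is an analytic diffeomorphism from $\mathbb R^d$ onto $\Omega=\operatorname{int}\operatorname{conv}K$ (Wainwright & Jordan, 2008, Chapter 3). Write $\widetilde p(s)$ for the weights as functions of the key mean.

Let $W\in\mathbb R^{n\times r}$, with $2\le r\le d$, hold the observed values in orthonormal output coordinates. The target is $a(s)=W^\top\widetilde p(s)$. Let $P_X$ be the orthogonal projector onto the column space of $X=[\mathbf 1,K]$, and set

$$R=(I-P_X)W,\qquad q=\operatorname{rank}R.$$

The singular values of $R$ are $\sigma_1\ge\dots\ge\sigma_r\ge0$. Since $X^\top\widetilde p(s)=(1,s^\top)^\top$, the target differs from $R^\top\widetilde p$ by an affine function. Errors are measured under the uniform probability law $\mu$ on a closed ball $\mathcal D\subset\Omega$ of positive radius.

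### 3.2 CONDITIONS ON THE KEYS

The keys are in *general position* if any $d+1$ of them are affinely independent.

A *corner* is a labeling of the keys for which $k_0,\dots,k_d$ are affinely independent and some vector $u$ satisfies

$$u^\top k_0<u^\top k_1<\dots<u^\top k_d<u^\top k_l\qquad(l>d).$$

Given a corner, use the affine coordinates in which $k_0=0$ and $k_1,\dots,k_d$ are the standard basis vectors $e_1,\dots,e_d$. Multi-indices $\alpha$ range over $\mathbb Z_{\ge0}^d$. The corner is *$m$-nonresonant* if:

- **(N1)** no coordinate of a key $k_l$ with $l>d$ lies in $\{0,1,\dots,m-1\}$;
- **(N2)** the vectors $k_l-\alpha$, indexed by the pairs $(l,\alpha)$ with $l>d$ and $|\alpha|=m$, are distinct.

**Definition.** The keys are *$H$-admissible* if at least one of the following holds:

- **(a)** they are in general position and $d\ge\min\{2H+4,\,15\}$;
- **(b)** they have an $H$-nonresonant corner.

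Condition (b) holds on an open set of full measure for every $d$ and $H$. For $H=1$, it holds for all keys in general position when $d\ge3$, and for all keys allowed by Anonymous (2026) when $d=2$. Lemma 4 in Appendix A proves these statements.

### 3.3 MINIMUM CORRECTION DIMENSION WITH SEVERAL POTENTIALS

For $H\ge1$ and $0\le k\le r$, consider the readouts

$$\widehat a(s)=Ls+b+\sum_{h=1}^H T_h\nabla\phi_h(s)+Uz(s).\tag{1}$$

Each $T_h\in\mathbb R^{r\times d}$ has full row rank, and each $\phi_h\in C^1(\mathbb R^d)$ is convex. The matrix $U\in\mathbb R^{r\times k}$ has orthonormal columns, $z$ is smooth, and $L,b$ are arbitrary. Let $\mathcal E^\star_{H,k}$ be the infimum of $\int\|\widehat a-a\|^2\,d\mu$ over all these choices. A representation is *exact* if $\widehat a=a$ on $\mathcal D$. Throughout, we write

$$N=H+k.$$

**Theorem 1.** *Let the keys be $H$-admissible. There is $c=c(K,\eta,\mathcal D,H)>0$ such that, for all observed values and all $k$ with $N<r$,*

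$$c\sum_{j=N+1}^r\sigma_j^2\ \le\ \mathcal E^\star_{H,k}\ \le\ \sum_{j=N+1}^r\sigma_j^2.\tag{2}$$

*In this range the infimum is zero if and only if $q\le N$, and an exact representation exists if and only if $q\le N-1$. For $N\ge r$ an exact representation always exists. The least correction dimensions for arbitrarily small error and for exact representation are therefore*

$$k_{\rm closure}=\max\{q-H,\,0\},\qquad k_{\rm exact}=\max\{\min\{q+1,r\}-H,\,0\}.\tag{3}$$

The constant does not depend on $k$ or $r$. The lower bound in (2) uses neither convexity nor the rank of the output matrices.

The lower bound starts from a count. Any $H+1$ outputs generated by $H$ potentials satisfy a nonzero homogeneous differential equation of order $H$ with constant coefficients. The equation depends on the output matrices, but after normalization it lies on a fixed finite-dimensional sphere. It is therefore enough to know that attention satisfies no nontrivial equation of this kind, which is the subject of Section 3.5. Appendix C proves the lower bounds, and Appendix D gives the constructions.

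### 3.4 THE COST OF BOUNDED CONDITIONING

Define $\mathcal E^\star_{H,k,\chi}$ by also requiring $\operatorname{cond}_2(T_h)=\sigma_1(T_h)/\sigma_r(T_h)\le\chi$ for every $h$.

**Theorem 2.** *Let the keys be $H$-admissible. There are $c',C'>0$, depending only on $K,\eta,\mathcal D,H$, such that for all observed values, all $k$ with $N<r$, and all $1\le\chi<\infty$,*

$$c'\Bigg[\sum_{j=N+1}^r\sigma_j^2+\frac{\sigma_N^2}{\chi^2}\Bigg]\le\mathcal E^\star_{H,k,\chi}\le C'\Bigg[\sum_{j=N+1}^r\sigma_j^2+\frac{\sigma_N^2}{\chi^2}\Bigg].\tag{4}$$

*The lower bound remains valid if only one of the output matrices is constrained. Whenever an exact representation exists, one exists with every condition number equal to one.*

Only one singular value pays for conditioning, however many potentials are used. The difference of two well-conditioned matrices can have rank one, so $H$ potentials can supply $H-1$ directions exactly by cancellation. The last direction requires uneven scaling.

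### 3.5 DIFFERENTIAL INDEPENDENCE OF ATTENTION WEIGHTS

Let $\mathcal P_m$ be the space of real homogeneous polynomials of degree $m$ in $\xi\in\mathbb R^d$. For $G\in\mathcal P_m^n$, write $G(\partial)^\top\widetilde p=\sum_iG_i(\partial)\widetilde p_i$, with derivatives taken in $s$. Differentiating $X^\top\widetilde p=(1,s^\top)^\top$ produces relations with $(I-P_X)G=0$. The next theorem says that there are no others.

**Theorem 3.** *Let $m\ge1$ and let the bias be arbitrary. Assume one of the following:*

1. *the keys have an $m$-nonresonant corner;*
2. *the keys are in general position, $n\ge d+3$, and either $d\ge2m+4$ or $d\ge\max\{15,m+1\}$.*

*If $G\in\mathcal P_m^n$ and $G(\partial)^\top\widetilde p=0$ on a nonempty open subset of $\Omega$, then $(I-P_X)G=0$.*

In the first case, the rescaled weights converge to monomials near the corner. Conditions (N1) and (N2) keep their derivatives nonzero and distinct (Appendix A).

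In the second case, these derivatives may vanish or cancel. We instead send the query to infinity along a direction in which three keys tie. The limiting mean map has complex critical points, and a differential relation must cancel the leading pole there. This gives a linear dependence among products of powers of $d+2$ linear forms in two variables. Such a dependence needs many terms. General position forces their exponent vectors to disagree in nearly every coordinate, which is impossible for derivatives of order $m$ (Appendix B).

### 3.6 IMPLICATIONS FOR READOUT DESIGN

Table 1 collects the thresholds. Once one potential is present, a further potential and a further correction direction have the same effect on each of them.

Table 1: Necessary and sufficient conditions for $H$-admissible keys, with $H\ge1$.

| Requirement | Condition |
|---|---|
| Arbitrarily small error | $H+k\ge q$ |
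| Arbitrarily small error at a fixed finite $\chi$ | $H+k\ge\min\{q+1,r\}$ |
| Exact representation | $H+k\ge\min\{q+1,r\}$ |

The projector $I-P_X$ has rank $n-d-1$, so almost every value bank has $q=\min\{r,n-d-1\}$. Suppose that $r=d$ and $n\ge2d+1$. Without corrections, almost every attention map then needs $d$ potentials, even for approximation. By Appendix D, $d$ potentials suffice for every smooth vector field on $\mathcal D$. A typical attention map thus needs as many potentials as the hardest smooth field.

## 4 EXAMPLES

Two exact examples show why assumptions on the keys are needed. Both have zero bias, and in both the target is the gradient of a smooth function. The convexification in Appendix D then gives an exact readout with $H=1$ and $k=0$.

### 4.1 GENERAL POSITION IS INSUFFICIENT IN THE PLANE

Let $\kappa_1,\kappa_2,\kappa_3\in\mathbb R^2$ be unit vectors with sum zero. The six keys $\pm\kappa_j$ form a regular hexagon and are in general position. Give both $\kappa_j$ and $-\kappa_j$ the value $\kappa_j$. The values are even under this sign change and sum to zero, so $X^\top W=0$ and $q=2$.

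Put $t_j=\kappa_j^\top\theta$, $Z=\sum_j\cosh t_j$, $A_j=\cosh t_j/Z$ and $S_j=\sinh t_j/Z$. Then $a=\sum_jA_j\kappa_j$ and $s=\sum_jS_j\kappa_j$. Since $\kappa_i^\top\kappa_j=\frac32\delta_{ij}-\frac12$ and $\sum_jA_j=1$,

$$a^\top ds=\frac32\sum_jA_j\,dS_j-\frac12\sum_jdS_j.$$

Let $F=\sum_j\sinh t_j\cosh t_j$. From $\sum_jt_j=0$ we get $dF=2\sum_j\cosh^2t_j\,dt_j$, and hence

$$\sum_jA_j\,dS_j=\frac{dF}{2Z^2}-\frac{F\,dZ}{Z^3}=d\Big(\frac F{2Z^2}\Big).$$

Thus $a$ is the gradient in $s$ of $3F/(4Z^2)-\frac12\sum_jS_j$. One potential represents a residual of rank two. Among dimensions $d\ge2$, general position alone therefore implies the one-potential theorem exactly when $d\ge3$.

### 4.2 HIGH DIMENSION IS INSUFFICIENT FOR DEGENERATE KEYS

Take the keys $\{0,1\}^d$ with $d\ge3$. The attention distribution has independent coordinates with means $s_1,\dots,s_d$. Let the $j$th value coordinate of a key be the product of its coordinates other than the $j$th. Then $a(s)=\nabla(s_1\cdots s_d)$. Distinct multilinear monomials are linearly independent on the cube, and these monomials have degree $d-1\ge2$. Hence $q=d$, although one potential suffices.

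## 5 CONCLUSION

For admissible keys, each additional potential supplies one nonlinear output direction of an attention map. The value residual determines the optimal error up to constants, the exact-representation threshold, and the cost of bounded conditioning.

Two questions remain open. When $3\le d\le14$, $H\ge2$ and $2H+4>d$, our proof needs a nonresonant corner. We do not know whether general position suffices in that range, with or without distinct subset sums. Also, the lower-bound constants come from compactness, and we have not estimated their dependence on the keys and the domain.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No claim relies on numerical computation. The appendices use only the diffeomorphism property stated in Section 3.1 and standard linear algebra, convex geometry, and analysis.

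## REFERENCES

Anonymous. When more capacity is not enough: Rethinking potential-based attention. Submission to ICLR 2027, 2026.

Benjamin Hoover, Yuchen Liang, Bao Pham, Rameswar Panda, Hendrik Strobelt, Duen Horng Chau, Mohammed J. Zaki, and Dmitry Krotov. Energy transformer. In *Advances in Neural Information Processing Systems*, 2023.

David Jensen and Sam Payne. Tropical independence I: Shapes of divisors and a proof of the Gieseker–Petri theorem. arXiv:1401.2584, 2014.

Carl Jidling, Niklas Wahlström, Adrian Wills, and Thomas B. Schön. Linearly constrained Gaussian processes. arXiv:1703.00787, 2017.

Mikhail M. Kapranov. A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map. *Mathematische Annalen*, 290, 1991.

Markus Lange-Hegermann. Algorithmic linearly constrained Gaussian processes. arXiv:1801.09197, 2018.

Ayan Pendharkar. Gradient flow structure and quantitative dynamics of multi-head self-attention. arXiv:2605.04279, 2026.

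Morris Plotkin. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 6, 1960.

Jean-François Pommaret. Airy, Beltrami, Maxwell, Morera, Einstein and Lanczos potentials revisited. arXiv:1512.05982, 2015.

Elisa Postinghel, Frank Sottile, and Nelly Villamizar. Degenerations of real irrational toric varieties. *Journal of the London Mathematical Society*, 92(2):223–241, 2015.

Saul Santos, Vlad Niculae, Daniel McNamee, and André F. T. Martins. Hopfield-Fenchel-Young networks: A unified framework for associative memory retrieval. *Journal of Machine Learning Research*, 26(265):1–51, 2025.

Hiroyasu Usami, Keisuke Hara, Ayato Tsuboi, and Naohiko Matsuda. Exact fusion of softmax attention heads can require exponentially many atoms. arXiv:2611.02943, 2026.

Martin J. Wainwright and Michael I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1(1–2), 2008.

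## A SCALING LIMITS AND NONRESONANT CORNERS

### A.1 KEYS THAT HAVE A NONRESONANT CORNER

**Lemma 4.** *For every $m$, the key banks with an $m$-nonresonant corner form an open set of full measure. Keys in general position have a $1$-nonresonant corner if $d\ge3$, or if $d=2$ and distinct triples of keys have distinct sums.*

*Proof.* The conditions consist of finitely many strict inequalities and non-equalities between continuous functions, so they are open. Keys in general position have a corner, obtained by sorting along a generic direction. For a fixed labeling and fixed affinely independent $k_0,\dots,k_d$, a failure of (N1) or (N2) puts the other keys in one of finitely many proper affine subspaces. Fubini's theorem and a union over labelings give full measure.

Now let $m=1$ and take any corner of keys in general position. A zero coordinate would put $k_l$ on a hyperplane through $d$ other keys, so (N1) holds. A failure of (N2) reads $k_l+k_b=k_{l'}+k_a$, with $l\ne l'$ greater than $d$ and $a\ne b$ in $\{1,\dots,d\}$. This is an affine dependence among four keys, which is impossible for $d\ge3$. For $d=2$, adding $k_0$ to both sides gives two distinct triples with the same sum. ∎

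### A.2 NORMAL FORM OF A RELATION

An invertible affine change of the keys induces the same change of $s$. It preserves the column space of $X$ and the class of homogeneous constant-coefficient operators of order $m$. In proving Theorem 3, we may thus send any chosen affine basis of keys to $k_0=0$ and $k_a=e_a$ for $1\le a\le d$.

By analyticity, the assumed relation holds on all of $\Omega$. Define coefficients $c_{l\alpha}$ by

$$G_l-G_0-\sum_{a=1}^dk_{la}(G_a-G_0)=\sum_{|\alpha|=m}c_{l\alpha}\,\xi^\alpha.$$

The left side vanishes for $l\le d$. Using $\sum_i\widetilde p_i=1$ and $\sum_ik_{ia}\widetilde p_i=s_a$, we obtain

$$\sum_{l>d}\ \sum_{|\alpha|=m}c_{l\alpha}\,\partial^\alpha\widetilde p_l=c_*\quad\text{on }\Omega,\tag{5}$$

where $c_*$ is a constant and $c_*=0$ if $m\ge2$. It suffices to show that every $c_{l\alpha}$ vanishes. In that case $G_i$ is an affine function of $k_i$, which means $(I-P_X)G=0$.

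### A.3 LIMITS ALONG A QUERY RAY

For $u\in\mathbb R^d$ write $u_i=u^\top k_i$. Suppose that a set $\mathcal T$ with $d\in\mathcal T\subset\{d,\dots,n-1\}$ satisfies

$$0<u_a<u_d\quad(1\le a<d),\qquad u_i=u_d\quad(i\in\mathcal T),\qquad u_l>u_d\quad(l>d,\ l\notin\mathcal T).\tag{6}$$

Put $x_i(\zeta)=\exp(k_i^\top\zeta+\eta_i-\eta_0)$, and define a map $\lambda(\zeta)$ by

$$\lambda_a=x_a\quad(a<d),\qquad\lambda_d=\sum_{i\in\mathcal T}k_{id}x_i.$$

Let

$$B_a=\partial_{\zeta_a}\lambda_d=\sum_{i\in\mathcal T}k_{ia}k_{id}x_i,\qquad\Delta=B_d=\sum_{i\in\mathcal T}k_{id}^2x_i.$$

For real $\zeta$, the Jacobian of $\lambda$ is triangular with positive diagonal $x_1,\dots,x_{d-1},\Delta$. The partial derivatives with respect to $\lambda$ are the commuting vector fields

$$D_a=\frac1{x_a}\Big(\partial_{\zeta_a}-\frac{B_a}\Delta\,\partial_{\zeta_d}\Big)\quad(a<d),\qquad D_d=\frac1\Delta\,\partial_{\zeta_d}.\tag{7}$$

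**Lemma 5.** *Under (6), for every key index $l$, multi-index $\alpha$, and $\zeta\in\mathbb R^d$,*

$$\lim_{t\to\infty}e^{t\,u^\top(k_l-\alpha)}\,(\partial^\alpha\widetilde p_l)\big(s(\zeta-tu)\big)=D^\alpha x_l(\zeta).$$

*Proof.* We have $p_i(\zeta-tu)=e^{-tu_i}x_i/Z_t$, where $Z_t=\sum_ie^{-tu_i}x_i\to1$. Only key $a$ and the keys $l>d$ contribute to $s_a$. Therefore (6) gives

$$x_l^t:=e^{tu_l}p_l(\zeta-tu)\to x_l,\qquad\lambda_a^t:=e^{tu_a}s_a(\zeta-tu)\to\lambda_a.$$

These limits hold locally uniformly in $\zeta$, together with all derivatives. The Jacobian of $\lambda$ is invertible, so the coefficients of the vector fields $\partial/\partial\lambda_a^t=e^{-tu_a}\partial/\partial s_a$ converge in the same sense to those of $D_a$. Apply these fields to $x_l^t$. ∎

### A.4 PROOF OF THEOREM 3, FIRST CASE

The corner provides an open set of vectors $u$ satisfying (6) with $\mathcal T=\{d\}$. By (N2), we can choose one for which the numbers $u^\top(k_l-\alpha)$ are distinct. If $m=1$, these numbers are all positive. Lemma 5 then shows that the left side of (5) tends to zero along the ray. Thus $c_*=0$ for every $m$.

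Here $\lambda_a=x_a$ for all $a\le d$, and $x_l$ is a positive multiple of $\prod_a\lambda_a^{k_{la}}$. By (N1),

$$D^\alpha x_l=x_l\,\lambda^{-\alpha}\prod_{a=1}^d\ \prod_{j=0}^{\alpha_a-1}(k_{la}-j)\ne0.$$

Suppose that some coefficient in (5) is nonzero. Among such coefficients, take the pair $(l,\alpha)$ with the least $u^\top(k_l-\alpha)$. Multiply (5) by $e^{tu^\top(k_l-\alpha)}$ and let $t\to\infty$ along the ray. This gives $c_{l\alpha}D^\alpha x_l=0$, a contradiction. ∎

## B PROOF OF THEOREM 3 IN GENERAL POSITION

The hypotheses of the second case imply $d\ge6$. Order $m=1$ is covered by Lemma 4 and the first case, so assume $m\ge2$. We use general position in the following form: a nontrivial affine dependence among keys involves at least $d+2$ of them.

### B.1 A DIRECTION WITH THREE TIED KEYS

We first find a hyperplane that contains exactly $d$ keys and has exactly three keys strictly on one side. Take a $(d-2)$-dimensional face of $\operatorname{conv}K$. By general position, its affine hull contains exactly $d-1$ keys. Project along this hull onto a plane, with the face sent to the origin. The other $n-d+1\ge4$ keys become vectors in an open half-plane. No two are parallel, because no hyperplane contains $d+1$ keys. The face and the fourth vector in angular order span the required hyperplane.

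Let $F$ be the set of $d$ keys on this hyperplane, and let $F_-$ be the set of three keys on the chosen side. For a triple $\mathcal T\subset F$, put $J=(F\cup F_-)\setminus\mathcal T$, a set of $d$ keys. Let $h_{\mathcal T}$ be a nonzero affine function vanishing on $J$. It is nonzero at each key of $\mathcal T$.

For some triple, $h_{\mathcal T}$ is not constant on $\mathcal T$. Otherwise each $h_{\mathcal T}$ could be scaled to equal the indicator of $\mathcal T$ on $F\cup F_-$. Since $d\ge4$, there are two triples sharing two elements. The difference of their functions would be a nonzero affine function vanishing at $d+1$ keys, which is impossible. Fix a triple on which $h_{\mathcal T}$ is not constant, and let $E$ be the two-dimensional space spanned by its differences.

Start from an affine function that vanishes on $F$ and is negative on $F_-$. Add a small positive multiple of one that equals $0$ on $\mathcal T$ and $-1$ on $F\setminus\mathcal T$. The linear part $u\in E^\perp$ of the sum ranks $J$ strictly below $\mathcal T$ and all other keys strictly above it. This ranking persists on a relatively open subset of $E^\perp$. No difference of two keys of $J$ lies in $E$, since five keys are affinely independent. We may therefore also require a unique lowest key.

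Call that key $k_0$. Label $J$ by $\{0,\dots,d-1\}$ and $\mathcal T$ by $\{d,d+1,d+2\}$, and pass to the coordinates of Appendix A.2. In these coordinates:

- condition (6) holds for $u$ in a nonempty relatively open subset of $E^\perp$;
- $k_{ld}\ne0$ for every $l\ge d$;
- the three numbers $k_{id}$, $i\in\mathcal T$, are not all equal.

The last two statements hold because the $d$th coordinate is a nonzero multiple of $h_{\mathcal T}$.

Suppose that (5) has a nonzero coefficient. Choose $u$ outside finitely many proper subspaces of $E^\perp$, so that two of the vectors $k_l-\alpha$ have the same inner product with $u$ only if their difference lies in $E$. Among the pairs with $c_{l\alpha}\ne0$, let $\mathcal S$ be the set minimizing $u^\top(k_l-\alpha)$. Lemma 5 gives, for some fixed $\nu\in\mathbb R^d$,

$$\sum_{(l,\alpha)\in\mathcal S}c_{l\alpha}D^\alpha x_l=0\ \text{ on }\mathbb R^d,\qquad k_l-\alpha\in\nu+E\ \text{ for all }(l,\alpha)\in\mathcal S.\tag{8}$$

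### B.2 THE LEADING POLE

Now let $\zeta$ be complex. Define the entire functions

$$\omega_a=-B_a/x_a\quad(a<d),\qquad\omega_d=1,\qquad\Delta'=\partial_{\zeta_d}\Delta=\sum_{i\in\mathcal T}k_{id}^3x_i.$$

By (7), $D_a$ is the sum of $\Delta^{-1}\omega_a\partial_{\zeta_d}$ and a vector field with entire coefficients. Hence, for any entire $\Phi$ and $j\ge1$,

$$D_ax_l=\frac{\omega_ak_{ld}x_l+\Delta\cdot(\text{entire})}{\Delta},\qquad D_a\frac{\Phi}{\Delta^{2j-1}}=\frac{(1-2j)\,\omega_a\Delta'\Phi+\Delta\cdot(\text{entire})}{\Delta^{2j+1}}.$$

Induction gives, for $|\alpha|=m$,

$$\Delta^{2m-1}D^\alpha x_l=\Big(\prod_{j=1}^{m-1}(1-2j)\Big)(\Delta')^{m-1}k_{ld}\,x_l\,\omega^\alpha+\Delta\cdot(\text{entire}).$$

After multiplication by $\Delta^{2m-1}$, the relation (8) is an identity between entire functions, so it extends to $\mathbb C^d$. It follows that

$$\sum_{(l,\alpha)\in\mathcal S}c_{l\alpha}k_{ld}\,x_l\,\omega^\alpha=0\qquad\text{wherever }\Delta=0\text{ and }\Delta'\ne0.\tag{9}$$

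### B.3 A DEPENDENCE AMONG PRODUCTS OF LINEAR FORMS

Consider the two-dimensional complex space

$$\Pi=\Big\{y\in\mathbb C^{\mathcal T}:\sum_{i\in\mathcal T}k_{id}^2y_i=0\Big\}$$

and the $d+2$ linear forms on it given by

$$\ell_a(y)=-\sum_{i\in\mathcal T}k_{ia}k_{id}y_i\quad(1\le a<d),\qquad\ell_i(y)=k_{id}y_i\quad(i\in\mathcal T).$$

Checking each coordinate shows that $\sum_{i=1}^{d+2}\ell_i(y)k_i=0$ on $\Pi$. For $y\ne0$ this dependence is nontrivial. Since $k_0=0$, any $d$ of the vectors $k_1,\dots,k_{d+2}$ are linearly independent, so at most one $\ell_i$ vanishes at $y$. Thus any two of the forms are linearly independent.

The form $\sum_{i\in\mathcal T}k_{id}^3y_i$ is also nonzero on $\Pi$, because the numbers $k_{id}$ are nonzero and not all equal. Choose a small ball in $\Pi$ on which neither this form nor any $\ell_i$ vanishes, and fix holomorphic logarithms of the $y_i$ and $\ell_i$ there.

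By (8), each $(l,\alpha)\in\mathcal S$ has an exponent vector $\gamma=\gamma(l,\alpha)\in\mathbb R^{d+2}$ with

$$k_l=\nu+\sum_{i=1}^{d+2}\gamma_ik_i,\qquad\gamma_a=\alpha_a\quad(a<d),\qquad\sum_{i=1}^{d+2}\gamma_i=m.\tag{10}$$

To obtain it, write $\alpha=\sum_{a\le d}\alpha_ak_a$ and expand $k_l-\alpha-\nu$ in the basis $k_{d+1}-k_d,\ k_{d+2}-k_d$ of $E$.

The vectors $k_i$, $i\in\mathcal T$, are linearly independent. For each $y$ in the ball we can therefore choose $\zeta\in\mathbb C^d$ with $k_i^\top\zeta+\eta_i-\eta_0=\log y_i$ for all $i\in\mathcal T$. At this point $\Delta=0$, $\Delta'\ne0$, and $\omega_a=\ell_a(y)/x_a$ for $a<d$. When (10) is substituted into $x_l\omega^\alpha$, the powers of $x_1,\dots,x_{d-1}$ cancel. What remains is a nonzero constant times $e^{\nu^\top\zeta}\prod_i\ell_i(y)^{\gamma_i}$. Dividing (9) by $e^{\nu^\top\zeta}$ yields

$$\sum_{(l,\alpha)\in\mathcal S}c'_{l\alpha}\,\ell^{\,\gamma(l,\alpha)}=0,\qquad\text{with every }c'_{l\alpha}\ne0.\tag{11}$$

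This identity continues analytically along every path in the connected set $\Pi\setminus\bigcup_i\ker\ell_i$.

### B.4 SEPARATION OF THE EXPONENTS

We divide the terms of (11) into groups and give each group a label $f\in\mathbb R^{d+2}$.

A term with $l>d+2$ forms an *outer* group by itself. Its label is $f=\gamma(l,\alpha)$.

For each fixed $\alpha$, the terms with $l\in\{d+1,d+2\}$, if there are any, form one *inner* group. Its label $f$ is obtained by subtracting one from coordinate $l$ of $\gamma(l,\alpha)$. Thus

$$0=\nu+\sum_if_ik_i,\qquad f_a=\alpha_a\quad(a<d),\qquad\sum_if_i=m-1.\tag{12}$$

These equations determine $f$, by linear independence of $k_d,k_{d+1},k_{d+2}$, so the label does not depend on $l$. The sum of the terms in the group is $\ell^f$ times a nontrivial combination of $\ell_{d+1}$ and $\ell_{d+2}$. This extra factor is a nonzero linear form.

Distinct groups of the same kind have distinct labels. Indeed, $\alpha_1,\dots,\alpha_{d-1}$ and $|\alpha|=m$ determine $\alpha$, and (10) determines $k_l$. Subtracting the equations of two distinct groups gives a nontrivial affine dependence among keys:

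| Groups | Dependence | $\sum_i(f_i-f'_i)$ | Coordinates where $f$ and $f'$ agree |
|---|---|---|---|
| outer, outer | $k_l-k_{l'}=\sum_i(f_i-f'_i)k_i$ | $0$ | at most $2$ |
| outer, inner | $k_l=\sum_i(f_i-f'_i)k_i$ | $1$ | at most $1$ |
| inner, inner | $0=\sum_i(f_i-f'_i)k_i$ | $0$ | none |

The last column follows because each dependence must involve at least $d+2$ keys.

Define the *order vector* $o$ of a group as follows. Put $o_i=f_i+1$ if the group is inner and its extra factor is proportional to $\ell_i$, and put $o_i=f_i$ otherwise. For an outer group, $o=f$. For an inner group, $o$ and $f$ differ in at most one coordinate. The table therefore implies:

$$\text{Two distinct groups agree in at most two label coordinates and in at most two order coordinates.}\tag{13}$$

### B.5 COUNTING

Let $M\ge1$ be the number of groups. Fix $i$, and continue (11) to a short segment that approaches a nonzero point of $\ker\ell_i$ transversally. The exponents are real and the other forms do not vanish at that point. The modulus of each group is thus asymptotic to a positive constant times $|\ell_i|^{o_i}$. Since the groups sum to zero, the least value of $o_i$ occurs at least twice.

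Each of the $d+2$ coordinates therefore supplies a pair of groups whose orders agree there. By (13), each pair is supplied at most twice, so

$$M(M-1)\ge d+2.\tag{14}$$

The first $d-1$ coordinates of every label are nonnegative integers with sum at most $m$. We compare this fact with (13).

**The case $d\ge2m+4$.** By (14) there are at least two groups. Their labels are simultaneously zero in at least $d-1-2m\ge3$ coordinates. This contradicts (13).

**The case $d\ge15$ and $m\le d-1$.** By (14) there are at least five groups. Choose five. For $a<d$, let $\Sigma_a$ be the sum of their label coordinates $f_a$, and let $A_a$ be the number of pairs among them with equal $f_a$. We claim that

$$\Sigma_a+2A_a\ge8.$$

For $A_a=0,1,2,3$, the least possible sums of five nonnegative integers are $10,6,4,3$. They are attained by $(0,1,2,3,4)$, $(0,0,1,2,3)$, $(0,0,1,1,2)$ and $(0,0,0,1,2)$. For $A_a\ge4$ the claim is immediate.

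There are ten pairs, so (13) gives $\sum_aA_a\le20$. Also $\sum_a\Sigma_a\le5m\le5(d-1)$. Summing the claim over $a<d$ gives

$$8(d-1)\le5(d-1)+40,$$

and hence $d\le14$, a contradiction.

In both cases every coefficient in (5) vanishes. This completes the proof of Theorem 3. ∎

## C LOWER BOUNDS IN THEOREMS 1 AND 2

Assume that the keys are $H$-admissible and $N<r$. In particular, $H\le d-1$. If $n\le d+2$ and $H\ge2$, then $q\le1<N$ and both lower bounds are zero. In every other case Theorem 3 applies with $m=H$, using Lemma 4 when $H=1$ under condition (a).

Polynomials and vectors of polynomials carry the Euclidean norm of their coefficients.

### C.1 FROM INDEPENDENCE TO AN ERROR BOUND

**Lemma 6.** *There is $c_0=c_0(K,\eta,\mathcal D,H)>0$ with the following property. Let $Q\in\mathcal P_H^{H+1}$ have norm one, and let $g\in L^2(\mu;\mathbb R^{H+1})$ satisfy $Q(\partial)^\top g=0$ as a distribution on $\operatorname{int}\mathcal D$. Then, for every $Y\in\mathbb R^{n\times(H+1)}$,*

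$$\|g-Y^\top\widetilde p\|_{L^2(\mu)}\ge c_0\,\|(I-P_X)YQ\|.$$

*Proof.* For $G\in\mathcal P_H^n$ put

$$|G|_*=\sup\Big\{\Big|\int\psi\,G(\partial)^\top\widetilde p\,d\mu\Big|:\ \psi\in C_c^\infty(\operatorname{int}\mathcal D),\ \sum_{|\alpha|=H}\|\partial^\alpha\psi\|_{L^2(\mu)}^2\le1\Big\}.$$

Integration by parts shows that this is a finite seminorm. By Theorem 3, the linear map $G\mapsto(I-P_X)G$ vanishes on its null space. The space $\mathcal P_H^n$ is finite-dimensional, so $|G|_*\ge c_0\|(I-P_X)G\|$ for some $c_0>0$.

Take $G=YQ$. For each test function in the supremum,

$$\int\psi\,G(\partial)^\top\widetilde p\,d\mu=(-1)^H\int(Y^\top\widetilde p-g)^\top Q(\partial)\psi\,d\mu.$$

Cauchy–Schwarz gives $\|Q(\partial)\psi\|_{L^2(\mu)}\le\|Q\|=1$, and then $|G|_*\le\|g-Y^\top\widetilde p\|_{L^2(\mu)}$. ∎

### C.2 THE COMPATIBILITY EQUATION

**Lemma 7.** *For any $A_1,\dots,A_H\in\mathbb R^{(H+1)\times d}$, there is $Q\in\mathcal P_H^{H+1}$ of norm one such that $Q(\xi)^\top A_h\xi=0$ for all $h$ and $\xi$.*

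*Proof.* Let $j\le H$ be the rank of $[A_1\xi,\dots,A_H\xi]$ over the field of rational functions. If $j=0$, any $Q$ works. Otherwise choose a nonzero $j\times j$ minor and adjoin one more row. The signed maximal minors of this $(j+1)\times j$ submatrix, padded with zeros, form a nonzero vector of homogeneous polynomials of degree $j$. Its product with any column $A_h\xi$ is, up to sign, either a minor of size $j+1$ or a determinant with a repeated column. Both are zero. Multiply the vector by $\xi_1^{H-j}$ and normalize. ∎

### C.3 THE SPECTRAL TAIL

Fix a readout (1), and denote its risk by $\mathcal R$. Let $P\in\mathbb R^{r\times(r-k)}$ have orthonormal columns orthogonal to those of $U$. Rotate these columns so that $RP$ has orthogonal columns with norms $\rho_1\ge\dots\ge\rho_{r-k}$. Cauchy interlacing for $R^\top R$ gives $\rho_j\ge\sigma_{j+k}$.

For a set $S$ of $H+1$ column indices, let $P_S$ be the corresponding submatrix. Then $P_S^\top(\widehat a-a)=g-Y^\top\widetilde p$, where

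$$g=\sum_hP_S^\top T_h\nabla\phi_h,\qquad Y=(W-KL^\top-\mathbf 1b^\top)P_S,\qquad(I-P_X)Y=RP_S.$$

Apply Lemma 7 with $A_h=P_S^\top T_h$. The resulting $Q=(Q_j)_{j\in S}$ satisfies $Q(\partial)^\top g=0$ in distributions. Lemma 6 gives

$$\|P_S^\top(\widehat a-a)\|_{L^2(\mu)}^2\ge c_0^2\sum_{j\in S}\rho_j^2\|Q_j\|^2\ge c_0^2\min_{j\in S}\rho_j^2.\tag{15}$$

Split $1,\dots,r-k$ into consecutive blocks of length $H+1$, discarding an incomplete last block. The blocks span orthogonal output subspaces, so their errors add. Since the $\rho_j$ are nonincreasing,

$$\mathcal R\ge c_0^2\sum_{1\le i\le(r-k)/(H+1)}\rho_{i(H+1)}^2\ge\frac{c_0^2}{H+1}\sum_{j=H+1}^{r-k}\rho_j^2\ge\frac{c_0^2}{H+1}\sum_{j=N+1}^r\sigma_j^2.\tag{16}$$

This is the lower bound in (2).

### C.4 THE CONDITIONING TERM

Suppose that one output matrix, say $T_1$, has condition number at most $\chi$. Take $S=\{1,\dots,H+1\}$, and let $t_j^\top$ be the rows of $P_S^\top T_1$. Their norms lie between $\sigma_r(T_1)$ and $\sigma_1(T_1)$, and

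$$\sum_{j=1}^{H+1}Q_j(\xi)\,t_j^\top\xi=0.$$

For $F\in\mathcal P_H$ and $t\in\mathbb R^d$ of norm one, the norm of the product $F(\xi)\,t^\top\xi$ is continuous and positive. Let $\kappa=\kappa(d,H)$ be the ratio of its maximum to its minimum. The preceding identity implies

$$\|Q_{H+1}\|\le\kappa\chi\sum_{j\le H}\|Q_j\|,\qquad\text{and hence}\qquad1\le(1+H\kappa^2\chi^2)\sum_{j\le H}\|Q_j\|^2.$$

The first inequality in (15), together with $\rho_j\ge\sigma_N$ for $j\le H$ and $\chi\ge1$, now gives

$$\mathcal R\ge\frac{c_0^2}{1+H\kappa^2}\cdot\frac{\sigma_N^2}{\chi^2}.\tag{17}$$

Averaging (16) and (17) proves the lower bound in (4).

## D CONSTRUCTIONS AND COMPLETION OF THE PROOFS

The constructions need no assumption on the keys beyond affine spanning.

**Convexification.** Let $\phi$ be smooth near $\mathcal D$. Multiply it by a smooth compactly supported cutoff equal to one near $\mathcal D$. The product has bounded Hessian, so adding $\Lambda\|s\|^2/2$ makes it globally convex for large $\Lambda$. On $\mathcal D$ this changes $T\nabla\phi$ by $\Lambda Ts$, which we subtract in the affine branch. Corrections are extended by the same kind of cutoff. It is thus enough to construct smooth potentials and corrections near $\mathcal D$.

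**Matching $N$ outputs.** Suppose that $N\le r$. Assign the affine part of the target to the affine branch. Rotate the outputs so that the columns $R_j$ of $R$ are orthogonal with norms $\sigma_j$. The remaining target has coordinates $f_j=R_j^\top\widetilde p$, and $|f_j|\le\sigma_j$ because $\|\widetilde p\|\le1$.

Let $s^0$ be the center of $\mathcal D$. On a slightly larger concentric ball inside $\Omega$, define

$$(\mathcal I_jf)(s)=\int_{s_j^0}^{s_j}f(s_1,\dots,s_{j-1},t,s_{j+1},\dots,s_d)\,dt.$$

The segment of integration stays in that ball, and $\partial_j\mathcal I_jf=f$.

Put $\varepsilon=1/\chi$. Let $T_H$ be the rectangular diagonal matrix whose $N$th diagonal entry is $1$ and whose other diagonal entries are $\varepsilon$. For $h<H$, obtain $T_h$ from $T_H$ by changing the sign of row $h$. All these matrices have full row rank and condition number $\chi$. Since $h<N$, the matrix $T_H-T_h$ has the single nonzero entry $2\varepsilon$, in position $(h,h)$. Define

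$$\psi_H=\mathcal I_Nf_N,\qquad g=T_H\nabla\psi_H,\qquad\psi_h=\frac{\mathcal I_h(f_h-g_h)}{2\varepsilon}\quad(h<H).$$

Take $\phi_h=-\psi_h$ for $h<H$, and $\phi_H=\sum_{h\le H}\psi_h$. Then

$$\sum_{h=1}^HT_h\nabla\phi_h=g+\sum_{h<H}(T_H-T_h)\nabla\psi_h=g+\sum_{h<H}(f_h-g_h)\,e_h.$$

This field matches the target in coordinates $1,\dots,H-1$ and in coordinate $N$. The correction matches the $k$ coordinates $H,\dots,N-1$. In each coordinate $j>N$, the error is $\varepsilon\,\partial_j\mathcal I_Nf_N-f_j$.

Let $C=C(K,\eta,\mathcal D)$ bound the operator norms of the Jacobians of $\mathcal I_1\widetilde p,\dots,\mathcal I_d\widetilde p$ on $\mathcal D$. Then $\|\nabla\mathcal I_Nf_N\|\le C\sigma_N$, and so

$$\sup_{\mathcal D}\|\widehat a-a\|\le\Big(\sum_{j>N}\sigma_j^2\Big)^{1/2}+\frac{C\sigma_N}\chi.\tag{18}$$

Squaring gives the upper bound in (4). Letting $\chi\to\infty$ gives the upper bound in (2).

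**Exact representation for $N<r$.** If $q\le N-1$, the right side of (18) is zero at $\chi=1$. Conversely, an exact readout has finite condition numbers because its output matrices have full row rank. Inequality (17) then forces $\sigma_N=0$, that is, $q\le N-1$. In the case set aside at the start of Appendix C, this inequality for $q$ already holds.

**The case $N\ge r$.** If $N=r$, the construction with $\chi=1$ matches every coordinate, and it does so for arbitrary smooth $f_1,\dots,f_r$. If $N>r$, choose $1\le H'\le H$ and $0\le k'\le k$ with $H'+k'=r$. Use the construction for $(H',k')$ and set the remaining potentials and corrections to zero.

The infimal risk is therefore zero exactly when $N\ge q$, and an exact representation exists exactly when $N\ge\min\{q+1,r\}$. This proves (3) and completes the proofs of Theorems 1 and 2. ∎
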